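# A Short Proof of Policy Factorization in MDPs with Factored Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups of sub-actions drive separate parts of a Markov decision process and the reward adds over groups, one would like to treat each group on its own. The main theorem of Ehrlichman et al. (2026) supports this. It asserts that the action value of any policy is matched by a factored policy and splits into one term per group. Their argument is a long Bellman induction. We give a proof of a few lines: condition each group's action on that group's state, and apply linearity of expectation twice. The proof covers any number of groups, discrete or continuous spaces, and transition noise that is correlated across groups. As in the original construction, the factored policy depends on the starting state-action pair. This is unavoidable: if one factored policy must serve all starting pairs, the theorem is false, and we give a four-state counterexample. A single policy does suffice for the equality of Q-functions alone, and for the whole statement at the optimum.

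**Keywords:** Reinforcement Learning, Factored Action Spaces, Value Decomposition

## 1. Introduction

In many reinforcement learning problems an action is a list of simultaneous choices, such as one dose per drug or one move per agent. The number of joint actions grows exponentially with the length of the list. A common remedy is to group the choices and fit one policy and one Q-function per group.

Ehrlichman et al. (2026, Theorem 1) justify this remedy for Markov decision processes (MDPs) whose transitions and rewards factor over the groups. They state that each policy $\pi$ has a factored counterpart $\pi'$ with

$$Q^{\pi}(s,a)=Q^{\pi'}(s,a)=\sum_{k=1}^K q^{\pi'_k}(s,a^{(k)}). \tag{1}$$

Their argument expands the Bellman equation over the joint states and actions of two groups and then regroups the terms.

We work forward in time instead. The expected reward of group $k$ at time $t$ depends only on the law of that group's state and action at time $t$. A policy that sees only group $k$ can reproduce these laws, so the other groups never enter the calculation.

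The quantifiers in (1) need care. The original wording suggests one $\pi'$ for all $(s,a)$, while the formula for $\pi'$ in the original proof depends on $(s,a)$. **The first reading is false. We prove the second**, for every policy and every starting pair. As usual for a finite horizon, policies may depend on the time step, and we show that this too is necessary.

The paper makes three contributions. **(1)** We give a short, self-contained proof of (1) under a weaker factorization hypothesis. **(2)** We refute the version with one $\pi'$ for all starting pairs, and prove that its first equality survives. **(3)** We show that $\pi'$ can be stationary for a discounted infinite horizon, but not in general for a finite one.

## 2. Related Work

Tang et al. (2022, Theorem 1) prove by induction that the Q-function is additive when each factor of the policy already sees only its own abstract state. Ehrlichman et al. (2026) extend the induction to arbitrary policies. Theirs is the only earlier argument for (1) that we know of, and Appendix A.2 identifies a gap in it. Chen and Peng (2025) use tensor products to characterize when the Q-function of a given joint policy splits for all local rewards. Their work already shows that coupling can destroy additivity, and our counterexample is a small instance of that phenomenon. For optimal policies, the decomposition is well known and follows by separating the Bellman maximum; see, for example, Wang et al. (2026, Proposition 3). That argument does not address suboptimal policies.

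The idea behind our proof is classical. Derman and Strauch (1966) replace a history-dependent policy by the conditional law of its action given the current state, which preserves the state-action law at each time. The stationary version uses discounted occupancy measures (Puterman, 1994, Section 6.9; Laroche et al., 2022). Relaxations of weakly coupled MDPs likewise rest on the fact that each component's state-action frequencies obey that component's own flow equations (Whittle, 1988; Adelman and Mersereau, 2008; Zhang et al., 2025). We claim none of these ideas. Our observation is that the Derman–Strauch construction, applied group by group, gives both equalities in (1) at once. We carry it out directly and invoke none of these results. The interpolation in Proposition 2 is in the spirit of the line theorem of Dadashi et al. (2019).

## 3. Preliminaries

**Problem setup.** An MDP has state space $\mathcal S$, action space $\mathcal A$, transition kernel $p$, reward $r$, initial distribution $\mu$, discount $\gamma\in[0,1]$ and horizon $H$. We allow $H=\infty$ when $\gamma<1$. Spaces are countable or, more generally, standard Borel, and all maps are measurable.

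A policy $\pi\in\Pi$ draws $A_t$ from $\pi_t(\cdot\mid S_t)$. It is *stationary* if $\pi_t$ does not depend on $t$. Its action-value function is

$$Q^\pi(s,a)=\mathbb E_\pi\Big[\sum_{0\le t<H}\gamma^t r(S_t,A_t)\ \Big|\ S_0=s,\ A_0=a\Big],$$

and $V^\pi(s)$ is the mean of $Q^\pi(s,\cdot)$ under $\pi_0(\cdot\mid s)$.

**Factored structure of the MDP.** A grouping $G_a$ of the sub-actions into $K$ groups gives $\mathcal A=\mathcal A^{(1)}\times\dots\times\mathcal A^{(K)}$ and $a=(a^{(1)},\dots,a^{(K)})$.

**Definition 1** *[Factorization] The MDP factors over $G_a$ if there are maps $\phi_k:\mathcal S\to\mathcal Z^{(k)}$, kernels $p_k$ and bounded functions $r_k$ such that, for all $s$, $a$ and $k$,*

$$S'\sim p(\cdot\mid s,a)\ \Longrightarrow\ \phi_k(S')\sim p_k(\cdot\mid\phi_k(s),a^{(k)}), \tag{2}$$

$$r(s,a)=\sum_{k=1}^K r_k(\phi_k(s),a^{(k)}). \tag{3}$$

Definitions 1 and A1 of Ehrlichman et al. (2026) require the joint law of $(\phi_1(S'),\dots,\phi_K(S'))$ to be the product of the $p_k$. Either one implies (2) by taking marginals. Our counterexamples satisfy their stronger definitions. In the proof of Theorem 1, boundedness serves only to ensure that the expected returns converge absolutely.

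Let $\mathcal M_k$ be the MDP with states $\mathcal Z^{(k)}$, actions $\mathcal A^{(k)}$, kernel $p_k$, reward $r_k$, and the same $\gamma$ and $H$. For a policy $\sigma_k$ of $\mathcal M_k$, we write $q^{\sigma_k}(s,a^{(k)})$ for its action value at $(\phi_k(s),a^{(k)})$.

**Factored policies.** The class $\Pi(G_a)$ consists of the policies of the form

$$\pi_t(a\mid s)=\prod_{k=1}^K\pi_{k,t}(a^{(k)}\mid s).$$

Such a policy is *local* if its $k$-th factor depends on $s$ only through $\phi_k(s)$. Each factor of a local policy is a policy of the corresponding $\mathcal M_k$, so the right side of (1) is defined.

## 4. Theory

We take up three questions in turn. **(1)** Why does a matching factored policy exist? **(2)** Can it be independent of the starting pair? **(3)** Can it be independent of time? Appendix A contains the complete proofs.

### 4.1. Every action value is attained by a factored policy

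Our main result is the theorem of Ehrlichman et al. (2026) with its quantifiers made explicit.

**Theorem 1** *Suppose the MDP factors over $G_a$. For every $\pi\in\Pi$ and every $(s,a)$, there is a local policy $\pi'\in\Pi(G_a)$ with*

$$Q^{\pi}(s,a)=Q^{\pi'}(s,a)=\sum_{k=1}^K q^{\pi'_k}(s,a^{(k)}).$$

The factor $\pi'_k$ is what $\pi$ looks like to an observer who sees only the clock and the current state of group $k$. Whatever $\pi$ reads from the other groups appears to this observer as randomization. Imitating that randomization may change the correlations between groups, but an additive reward cannot detect them.

The same argument gives the consequences needed for policy optimization. In each of them the policy is independent of the starting pair.

**Corollary 1** *Suppose the MDP factors over $G_a$.*

*(a) Every local policy $\sigma$ satisfies $Q^\sigma(s,a)=\sum_k q^{\sigma_k}(s,a^{(k)})$ for all $(s,a)$.*

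*(b) For every $\pi\in\Pi$, some local $\pi'$ satisfies $\mathbb E_{s\sim\mu}V^{\pi}(s)=\mathbb E_{s\sim\mu}V^{\pi'}(s)$.*

*(c) Suppose each $\mathcal M_k$ has a policy $\pi_k^*$ that maximizes its action value at every pair, as finite MDPs do. Then the product $\pi^*$ of these policies satisfies, for all $(s,a)$,*

$$\sup_{\pi\in\Pi}Q^\pi(s,a)=Q^{\pi^*}(s,a)=\sum_k q^{\pi_k^*}(s,a^{(k)}).$$

Part (a) recovers Theorem 1 of Tang et al. (2022). Parts (b) and (c) confirm the conclusion on which Ehrlichman et al. (2026) base their algorithm: factored policies and additive Q-functions lose nothing at the optimum.

### 4.2. Dependence on the starting pair

If one $\pi'$ satisfied (1) at all starting pairs, then $Q^\pi(s,\cdot)$ would be additive over the groups. It need not be.

**Proposition 1** *There are a factored MDP with four states and a deterministic stationary policy $\pi$ such that, whenever $H\ge2$ and $\gamma>0$, $Q^\pi$ is not of the form $f_1(s,a^{(1)})+f_2(s,a^{(2)})$.*

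The policy lets one group react to the other group's state. This couples the initial sub-actions even though the dynamics do not. Since $f_1$ and $f_2$ are arbitrary, no other definition of the terms $q^{\pi'_k}$ avoids the problem.

Additivity is the only obstruction. The first equality in (1) can always be achieved at all starting pairs together.

**Proposition 2** *In any MDP with bounded rewards and $\mathcal A=\prod_k\mathcal A^{(k)}$, every $\pi\in\Pi$ has a single $\pi'\in\Pi(G_a)$ with $Q^\pi(s,a)=Q^{\pi'}(s,a)$ for all $(s,a)$.*

This needs no factorization of $p$ or $r$, because the factors of a policy in $\Pi(G_a)$ may read the whole state. What Definition 1 provides is locality and the sum in (1).

### 4.3. Dependence on time

The original paper writes policies without a time index. It sets up a finite horizon, while its proof ends by letting the horizon tend to infinity. We treat both cases.

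**Proposition 3** *(a) If $H=\infty$ and $\gamma<1$, the policy $\pi'$ in Theorem 1 can be chosen stationary.*

*(b) For $H=3$ and $\gamma=1$, there are a factored MDP, a stationary $\pi$ and a pair $(s,a)$ such that $Q^\pi(s,a)>Q^{\pi'}(s,a)$ for every stationary $\pi'\in\Pi(G_a)$.*

Thus, for a finite horizon, forbidding time dependence would falsify even the first equality in (1) at a single starting pair.

## 5. Conclusion

Policy factorization follows from one fact: the expected return of a group is determined by its starting pair, its own dynamics, and the conditional laws of its action given its state. Applying this fact to a policy and to its local imitation proves both equalities in (1). The imitation must in general depend on the starting pair and, for a finite horizon, on time. Optimal policies can be chosen independently of the starting pair, so the case for additive Q-functions in factored MDPs stands.

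## Appendix A. Detailed Proofs

Throughout, $Z_t^{(k)}=\phi_k(S_t)$ and $Y_t^{(k)}=(Z_t^{(k)},A_t^{(k)})$.

### A.1. Factored Action Values

**Theorem A1** *(Restatement of Theorem 1) In a factored MDP, for every $\pi\in\Pi$ and every $(s,a)$, some local $\pi'\in\Pi(G_a)$ satisfies (1).*

**Proof** Run $\pi$ from $(s,a)$. For $1\le t<H$, define

$$\pi'_{k,t}(\cdot\mid z)=\text{the conditional law of }A_t^{(k)}\text{ given }Z_t^{(k)}=z. \tag{4}$$

Any version of the conditional law will do, and $\pi'_{k,0}$ is arbitrary. Let $\pi'$ be the local policy with these factors.

**Step 1.** By (2), applying $p_k$ to the law of $Y_{t-1}^{(k)}$ gives the law of $Z_t^{(k)}$. By (4), drawing an action from $\pi'_{k,t}$ then gives the law of $Y_t^{(k)}$. The state-action law of $\mathcal M_k$ under $\pi'_k$ evolves by the same two operations. Started from $(\phi_k(s),a^{(k)})$, the two laws therefore agree at every $t$. By (3),

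$$Q^\pi(s,a)=\sum_{k=1}^K\ \sum_{0\le t<H}\gamma^t\,\mathbb E\,r_k(Y_t^{(k)})=\sum_{k=1}^K q^{\pi'_k}(s,a^{(k)}).$$

**Step 2.** The only property of $\pi$ used in Step 1 is (4). The run of $\pi'$ also satisfies (4), since it draws $A_t^{(k)}$ from $\pi'_{k,t}(\cdot\mid Z_t^{(k)})$. Hence $Q^{\pi'}(s,a)$ equals the same sum. ■

The proof compares laws at single times and does not require $(Y_t^{(k)})_t$ to be a Markov chain under $\pi$. It applies unchanged to history-dependent $\pi$.

**Proof** [Proof of Corollary 1]

*Part (a).* From every starting pair, the run of $\sigma$ satisfies (4) with $\pi'_k=\sigma_k$. Apply Step 1.

*Part (b).* Run $\pi$ from $S_0\sim\mu$ and use (4) at $t=0$ as well. Then $Y_0^{(k)}$ has the same law under $\pi$ and $\pi'$. The recursion in Step 1 carries this equality to every $t$, and (3) equates the returns.

*Part (c).* For any $\pi$ and $(s,a)$, Theorem 1 and part (a) give

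$$Q^\pi(s,a)=\sum_k q^{\pi'_k}(s,a^{(k)})\le\sum_k q^{\pi^*_k}(s,a^{(k)})=Q^{\pi^*}(s,a).\qquad ■$$

### A.2. One Policy for All Starting Pairs

**Proposition A1** *(Restatement of Proposition 1) In some four-state factored MDP, a deterministic stationary policy has a non-additive Q-function whenever $H\ge2$ and $\gamma>0$.*

**Proof** Let $\mathcal S=\mathcal A=\{0,1\}^2$ and $\phi_k(s)=s^{(k)}$. Let $S_{t+1}=A_t$ and $r(s,a)=a^{(1)}$. The transition kernel is a product and the reward is additive. Take

$$\pi(s)=\big(\max(s^{(1)},s^{(2)}),\ 1\big).$$

From $(s,a)$ we get $A_1=(\max(a^{(1)},a^{(2)}),1)$, and $A_t=(1,1)$ for $t\ge2$. Hence

$$Q^\pi(s,a)=a^{(1)}+\gamma\max(a^{(1)},a^{(2)})+\sum_{2\le t<H}\gamma^t .$$

It follows that

$$Q^\pi(s,(0,0))+Q^\pi(s,(1,1))-Q^\pi(s,(1,0))-Q^\pi(s,(0,1))=-\gamma\ne0.$$

This combination vanishes for every function of the form $f_1(s,a^{(1)})+f_2(s,a^{(2)})$. ■

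Restricting to terminal rewards does not help. With $H=3$ and the single reward $S_2^{(1)}$, the same dynamics and policy give $Q^\pi(s,a)=\gamma^2\max(a^{(1)},a^{(2)})$.

**Comparison with the original argument.** In our notation, Appendix B.2 of Ehrlichman et al. (2026) sets

$$\pi'_1(b_1\mid z_1)=\sum_{z_2}p_2(z_2\mid\phi_2(s),a^{(2)})\sum_{b_2}\pi(b_1,b_2\mid z_1,z_2).$$

This is the case $t=1$ of (4), and it depends on the starting pair $(s,a)$. Their induction keeps this rule at all later steps. However, the Bellman equation needs the inductive hypothesis at the *next* pair, where the formula defines a different rule. In the MDP of Proposition A1, with $H=3$ and $a=(0,0)$, the formula tells group 1 to repeat its current state. That earns $0$, whereas $Q^\pi(s,a)=\gamma^2$. Conditioning separately at each time, as in (4), closes the gap.

**Proposition A2** *(Restatement of Proposition 2) With bounded rewards and a product action space, every $\pi\in\Pi$ has a $\pi'\in\Pi(G_a)$ with $Q^\pi=Q^{\pi'}$ everywhere.*

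*Proof sketch.* Any two actions are joined by a path of product distributions. At each state, we stop along such a path where the mean action value equals the value of $\pi$.

**Proof** Let $Q_t$ and $V_t$ be the value functions of $\pi$ from time $t$ onward, discounted from time $t$.

**Step 1.** Fix $t$ and $s$. Since $V_t(s)$ is a mean of $Q_t(s,\cdot)$, there are actions $a_-$ and $a_+$ with

$$Q_t(s,a_-)\le V_t(s)\le Q_t(s,a_+).$$

Let each group independently play its part of $a_+$ with probability $\lambda$, and its part of $a_-$ otherwise. The resulting mean $F_s(\lambda)$ of $Q_t(s,\cdot)$ is a polynomial with $F_s(0)\le V_t(s)\le F_s(1)$. Take the least $\lambda\in[0,1]$ with $F_s(\lambda)=V_t(s)$, and let $\pi'_t(\cdot\mid s)$ be the corresponding product distribution.

**Step 2.** The mean of $Q_t(s,\cdot)$ is $V_t(s)$ under both $\pi_t$ and $\pi'_t$. So the $Q_t$ satisfy the Bellman equations of $\pi'$. Subtracting the same equations for the action values $Q'_t$ of $\pi'$ gives

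$$\|Q_t-Q'_t\|_\infty\le\gamma\|Q_{t+1}-Q'_{t+1}\|_\infty .$$

If $H<\infty$, then $Q_H=Q'_H=0$. If $H=\infty$, the norms are uniformly bounded and $\gamma<1$. In both cases $Q_0=Q'_0$.

**Measurability.** For uncountable spaces, the choices in Step 1 must be Borel in $s$. We use the following selection theorem (Kechris, 1995, Section 18.B). If $B\subseteq\mathcal S\times\mathcal A$ is Borel and a Borel probability kernel gives every section $B_s$ positive mass, then $B$ contains the graph of a Borel map $\mathcal S\to\mathcal A$. Applying it with the kernel $\pi_t$ to $\{Q_t\le V_t\}$ and $\{Q_t\ge V_t\}$ gives $a_-$ and $a_+$. The least root $\lambda(s)$ is then Borel: for $c\in[0,1]$, we have $\lambda(s)\le c$ exactly when the infimum of $|F_s(u)-V_t(s)|$ over rational $u\in[0,c]$ is zero. ■

### A.3. Stationary Policies

**Proposition A3** *(Restatement of Proposition 3) (a) For $H=\infty$ and $\gamma<1$, Theorem 1 holds with $\pi'$ stationary. (b) For $H=3$ and $\gamma=1$, a stationary policy in a factored MDP can have a larger action value than every stationary factored policy.*

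**Proof of part (a).** Run $\pi$ from $(s,a)$. Let $T$ be independent of the run, with $\Pr[T=t]=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Define $\pi'_k$ as the conditional law of $A_T^{(k)}$ given $Z_T^{(k)}$.

Fix $k$. Let $P$ be the kernel on state-action pairs of $\mathcal M_k$ that applies $p_k$ and then $\pi'_k$. Let $\nu$ be the law of $Y_T^{(k)}$, and let $\delta$ be the point mass at $(\phi_k(s),a^{(k)})$. The time $T-1$ is zero with probability $1-\gamma$ and is otherwise distributed as $T$. So $Y_{T-1}^{(k)}$ has law $(1-\gamma)\delta+\gamma\nu$. By (2) and the definition of $\pi'_k$,

$$\nu=\big((1-\gamma)\delta+\gamma\nu\big)P.$$

Iterating $n$ times leaves a remainder of mass $\gamma^n$, so $\nu=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\delta P^t$. Therefore

$$\sum_{t\ge1}\gamma^t\,\mathbb E\,r_k(Y_t^{(k)})=\frac{\gamma}{1-\gamma}\int r_k\,d\nu=\sum_{t\ge1}\gamma^t\int r_k\,d(\delta P^t).$$

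Adding the term $t=0$ and summing over $k$ gives $Q^\pi(s,a)=\sum_k q^{\pi'_k}(s,a^{(k)})$. By Corollary 1(a), this sum is $Q^{\pi'}(s,a)$.

**Proof of part (b).** Let $\mathcal S=\mathcal A=\{0,1\}^2$ and $\phi_k(s)=s^{(k)}$, with

$$S_{t+1}^{(1)}=A_t^{(1)},\qquad S_{t+1}^{(2)}\sim\mathrm{Bernoulli}\big(A_t^{(2)}/2\big),$$

$$r_1(z,b)=b(1-z)-z,\qquad r_2(z,b)=-z/2 .$$

Start from $s=a=(0,0)$. Then $S_1=(0,0)$, and the three rewards sum to

$$\big(1-A_1^{(1)}\big)A_2^{(1)}-\tfrac12S_2^{(2)} .$$

Let $\pi'$ be stationary and factored. At state $(0,0)$, let $w$ be its probability of $A^{(1)}=0$ and $y$ its probability of $A^{(2)}=1$. Given $A_1^{(1)}=0$, the state $S_2$ is $(0,1)$ with probability $y/2$ and $(0,0)$ otherwise. Hence

$$Q^{\pi'}(s,a)\le w\Big[\Big(1-\frac y2\Big)(1-w)+\frac y2\Big]-\frac y4=\frac14-(1-y)\Big(w-\frac12\Big)^2-\frac y2(1-w)^2\le\frac14 .$$

Now let $\pi$ play, at state $(0,0)$, the action $(0,1)$ with probability $3/4$ and $(1,0)$ with probability $1/4$. At every other state let it play $(1,0)$. Then

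$$Q^\pi(s,a)=\frac34\Big(\frac12\cdot\frac14+\frac12\Big)-\frac3{16}=\frac9{32}>\frac14 .\qquad ■$$
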